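# An Iterated Logarithm Threshold for the Coagent Policy Gradient Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

A coagent network chooses each action by passing control among stochastic policies, and it may loop for a random time before it acts. The policy gradient theorem of Shokrian Zini et al. writes the gradient of the return as a sum of local terms, with cycles and shared parameters allowed. We determine how far this theorem extends to infinite state spaces. Consider a decision with reward in $[0,1]$ that takes more than $n$ executions with probability at most $(c+o(1))\sqrt{\log\log n/n}$, where each execution has Fisher information at most $I$. We prove that the two sides of the theorem differ by at most $c\sqrt{I/2}$ at every parameter where both exist, and by at most $c\sqrt{I/8}$ at almost every such parameter. Both constants are optimal, and the bounds extend to discounted tasks. In particular, the identity holds when $c=0$. For every $c>0$, we construct a network of two coagents that halts almost surely and whose local terms sum, absolutely, to a quantity of the wrong sign at every parameter.

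## 1 Introduction

**Background and related works.** Coagent networks are trained by letting each stochastic component follow its own policy gradient. Thomas (2011) justified this for acyclic networks, Kostas, Nota, and Thomas (2020) for asynchronous ones, and Riemer et al. (2020) for option hierarchies with shared weights. In these models, the number of executions per step is bounded. Shokrian Zini et al. (2020) introduced *execution paths* and obtained a policy gradient theorem (PGT) that allows any sharing of parameters, as well as loops within a single step. They work with finite spaces and describe the infinite case as a routine extension. Their only requirement on a loop is that it ends. With infinitely many internal states, however, a loop can end almost surely and still have a heavy-tailed length. We ask how heavy that tail may be.

Likelihood ratio gradients over random horizons are usually justified by moment conditions (Glynn and L'Ecuyer 1995). Wald's identity, which says that the stopped score has mean zero, needs only a finite moment of order $1/2$ for the stopping time (Burkholder and Gundy 1970). The same exponent appears for Bernoulli factories (Keane and O'Brien 1994), which are the closest earlier setting to ours. Holtz, Nazarov, and Peres (2011) relate running time tails of order $n^{-s/2}$ to $C^s$ smoothness of the output probability, for noninteger $s$. More recently, Karwowski, Nielsen, and Staton (2026, Section 9.1) propose treating probabilistic programs with loops under suitable integrability hypotheses. To our knowledge, none of these works determines when a gradient and a convergent sum of local gradients can disagree.

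**Contributions and novelties.** The answer lies slightly beyond the moment of order $1/2$. In Section 3, we prove

- a bound on the error of the PGT for any network of smooth coagents, which vanishes when path lengths have tails $o(\sqrt{\log\log n/n})$.

The bound has one constant at every parameter and half that constant at almost every parameter. In Section 4, we give

- two networks showing that neither constant can be lowered.

In the second network every execution path is finite, without even a null set of exceptions. From the first, we obtain

- a two-armed bandit on which the return is strictly increasing in the parameter, while the sum of the coagent gradients is negative everywhere.

The upper bound uses a stopped form of the performance difference identity (Kakade and Langford 2002). The first network uses sequential tests of power one (Darling and Robbins 1967; Robbins 1970), whose iterated logarithm cost goes back to Farrell (1964). Comparing an unknown probability with a uniform variable is a standard device in Bernoulli factories (Łatuszyński et al. 2011).

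## 2 Preliminaries

We use the networks of Shokrian Zini et al. (2020, Definition 1). A coagent $o$ receives an input $x_o$ and draws an output $u$. A parameter-free rule $\Delta$ then selects the next coagent and its input. Some executions also apply a primitive action, after which the environment moves and pays a reward. The executions leading to one primitive action form an *execution path*.

We write $x=(o,x_o)$, and $\pi_\theta(u|x)$ for the policy of $o$. The input determines the law of the future. Non-Markov coagents are included by appending histories to inputs. Throughout, we assume the following.

- Inputs and outputs range over countable sets, and the initial input has a parameter-free law.
- Rewards lie in $[0,1]$ and $\gamma\in[0,1)$. The case $\gamma=0$ is a single decision.
- The shared parameter $\theta$ ranges over an open interval $\Theta$. Vector parameters are handled by restricting to a line.
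- For every $\theta$, all execution paths are finite with probability one.
- The support of $\pi_\theta(\cdot|x)$ does not depend on $\theta$. On it, the first three derivatives of $\log\pi_\theta(u|x)$ are bounded in absolute value by a constant $B$.

Let $R=\sum_t\gamma^tr_t$ and $J(\theta)=\mathbb E_\theta R$, and let $Q_\theta(x,u)$ be the action value of a coagent. Let $d_\theta(x)$ be the expected number of executions at $x$, with weight $\gamma^t$ in environment step $t$. The PGT asserts that $J'=G$, where

$$G(\theta)=\sum_x d_\theta(x)\sum_u\partial_\theta\pi_\theta(u|x)\,Q_\theta(x,u).\tag{1}$$

The inputs have no preferred order, so $G(\theta)$ is defined when the sum over $x$ converges absolutely. We write $A(\theta)$ for the sum of the absolute values of its terms.

Number the executions $k=0,1,\dots$ across all paths. Let $X_k$ and $u_k$ be the input and output of execution $k$. Let $\mathcal F_k$ be the history just before $u_k$ is drawn, and $t_k$ the number of primitive actions taken so far. Define

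$$V_k^\theta=\mathbb E_\theta[R\mid\mathcal F_k],\qquad Q_k^\theta(u)=\mathbb E_\theta[R\mid\mathcal F_k,u_k=u],$$

$$g_k^\theta=\sum_u\partial_\theta\pi_\theta(u|X_k)\,Q_k^\theta(u),\qquad a_k(\theta)=\mathbb E_\theta|g_k^\theta|.$$

The first three are functions of the history, so they can be evaluated on a run generated with any parameter. Past rewards cancel in $g_k^\theta$, since $\sum_u\partial_\theta\pi_\theta=0$. Hence

$$A(\theta)=\sum_k a_k(\theta),\qquad G(\theta)=\sum_k\mathbb E_\theta\, g_k^\theta .$$

## 3 Networks with Long Execution Paths

We measure the length of execution paths by how much of the return is still undecided after $n$ executions. Given $\mathcal F_n$, the return lies in a known interval of length $\omega_n=\gamma^{t_n}/(1-\gamma)$. This length is nonincreasing in $n$, and

$$|V_n^\theta-V_n^{\theta'}|\le\omega_n\quad\text{for all }\theta,\theta'.\tag{2}$$

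**Definition 1.** Let $\rho_n(\theta)=\mathbb E_\theta\,\omega_n$ and $\psi_n=\sqrt{\log\log n/n}$. The **tail constant** and the **information** of the network at $\theta$ are

$$c(\theta)=\lim_{r\downarrow0}\ \limsup_{n\to\infty}\ \sup_{|\theta'-\theta|<r}\frac{\rho_n(\theta')}{\psi_n},\qquad I(\theta)=\sup_x\sum_u\frac{(\partial_\theta\pi_\theta(u|x))^2}{\pi_\theta(u|x)}.$$

A parameter $\theta$ is **regular** if $c(\theta)<\infty$ and both sides of the PGT exist there, that is, $J$ is differentiable at $\theta$ and $A(\theta)<\infty$.

For a single decision with path length $L$, we simply have $\rho_n=\mathbb P_\theta(L>n)$.

### 3.1 Policy Gradient Theorem with a Sharp Error Term

**Theorem 3.1.** *At every regular parameter,*

$$|J'(\theta)-G(\theta)|\le c(\theta)\sqrt{I(\theta)/2}.\tag{3}$$

*At Lebesgue almost every regular parameter,*

$$|J'(\theta)-G(\theta)|\le c(\theta)\sqrt{I(\theta)/8}.\tag{4}$$

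The idea is to run the network at $\theta$ for about $n$ executions and then switch to $\theta\pm h$. The choice of sign changes the return by at most about $\rho_n$. The effect of the earlier executions is given by the terms of (1), reweighted by likelihood ratios of size about $e^{nIh^2/2}$. A convergent series has mass at most about $1/\log n$ near step $n$, for infinitely many $n$. We can therefore afford $nIh^2/2\approx\log\log n$.

To make this precise, fix an open interval $\Theta_0\subset\Theta$ and constants $\bar c,\bar I$ such that

$$\sup_{\Theta_0}\rho_n\le\bar c\,\psi_n\ \text{ for all large }n,\qquad \sup_{\Theta_0}I<\bar I.\tag{5}$$

Fix also $\alpha\in(0,1)$ and a compact interval $K\subset\Theta_0$. Put

$$\lambda=\log\log n,\qquad h=\alpha\sqrt{\frac{2\lambda}{n\bar I}},\qquad n_1=\frac n{(\log n)^2},$$

$$e_n(\theta)=8\sum_{k\ge n^{1/5}}a_k(\theta)+(\log n)^\alpha\sum_{n_1\le k<n}a_k(\theta).$$

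All asymptotics in the next lemma are as $n\to\infty$, uniformly over $\theta\in K$.

**Lemma 3.2.** *For large $n$ and each $\theta\in K$, there is a stopping time $\tau\le n$ such that*

$$\mathbb E_\theta\,\omega_\tau\le(\bar c+o(1))\psi_n,\tag{6}$$

*and, for each $\theta'\in\{\theta-h,\theta+h\}$ with $A(\theta')<\infty$,*

$$\big|J(\theta')-\mathbb E_\theta V_\tau^{\theta'}-(\theta'-\theta)G(\theta')\big|\le h\,\big(e_n(\theta')+o(1)\big).\tag{7}$$

*Proof.* Let $\ell_k(\theta)=\sum_{i<k}\log\pi_\theta(u_i|X_i)$ and $S_k=\ell_k'(\theta)$. Let $\tau$ be the first $k$ at which one of the following holds:

- (a) $k<n_1$ and $h|S_k|>1$;
- (b) $k\ge n_1$ and $h|S_k|>\lambda^{3/4}$;
- (c) $\ell_k''(\theta)<-n\bar I$;
- (d) $k=n$.

*Step 1: the cost of stopping.* Case (d) contributes at most $\rho_n(\theta)\le\bar c\psi_n$ to (6). For (c), add to $\ell_k''$ the Fisher informations at $X_0,\dots,X_{k-1}$. The result is a martingale with bounded increments. By (5) and Azuma's maximal inequality, case (c) has probability $e^{-\Omega(n)}$.

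For (a) and (b), consider the event $\{M\le\tau\le N,\ S_\tau>y\}$, and put $s=y/(BN)$. On this event,

$$\ell_\tau(\theta+s)-\ell_\tau(\theta)\ge sy-\tfrac12BNs^2=\frac{y^2}{2BN}.$$

Change measure to $\theta+s$ and use $\omega_\tau\le\omega_{\lceil M\rceil}$. Doing the same with $\theta-s$ for negative scores gives

$$\mathbb E_\theta\big[\omega_\tau;\ M\le\tau\le N,\ |S_\tau|>y\big]\le2e^{-y^2/(2BN)}\sup_{\Theta_0}\rho_{\lceil M\rceil},\tag{8}$$

provided $\theta\pm s\in\Theta_0$. We apply (8) three times, writing $\kappa=\bar I/(4B)$.

| $[M,N]$ | $hy$ | lower bound on $y^2/(2BN)$ | $\sup\rho_{\lceil M\rceil}$ |
|---|---|---|---|
| $[0,n_1]$ | $1$ | $\kappa(\log n)^2/\lambda$ | $O(1)$ |
| $[n_1,n/\lambda]$ | $\lambda^{3/4}$ | $\kappa\lambda^{3/2}$ | $O(e^\lambda\psi_n)$ |
| $[n/\lambda,n]$ | $\lambda^{3/4}$ | $\kappa\lambda^{1/2}$ | $O(\lambda^{1/2}\psi_n)$ |

In each row $s\to0$, and the right side of (8) is $o(\psi_n)$. This proves (6).

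*Step 2: likelihood ratios before $\tau$.* Let $\Lambda_k=\exp(\ell_k(\theta)-\ell_k(\theta'))$. For $k<\min(\tau,n_1)$, Taylor's formula gives

$$\log\Lambda_k\le1+\tfrac12Bn_1h^2\le2.\tag{9}$$

For every $k<\tau$, expanding one order further gives

$$\log\Lambda_k\le\lambda^{3/4}+\tfrac12n\bar Ih^2+\tfrac16Bnh^3=(\alpha^2+o(1))\lambda .$$

Thus, for large $n$,

$$\Lambda_k\le(\log n)^\alpha\quad\text{whenever }k<\tau.\tag{10}$$

*Step 3: switching parameters.* The rule $\Delta$ and the environment are parameter-free. Therefore $\mathbb E_\theta[V_{k+1}^{\theta'}\mid\mathcal F_k]=\sum_u\pi_\theta(u|X_k)Q_k^{\theta'}(u)$. Telescoping yields

$$\mathbb E_\theta V_\tau^{\theta'}-J(\theta')=\mathbb E_\theta\sum_{k<\tau}\sum_u(\pi_\theta-\pi_{\theta'})(u|X_k)\,Q_k^{\theta'}(u).\tag{11}$$

Expand $\pi_\theta$ to first order about $\theta'$. The remainder is $O(h^2)\pi_{\theta'}(u|X_k)$ and sums to zero over $u$. The inner sum in (11) therefore equals

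$$(\theta-\theta')g_k^{\theta'}+O(h^2\sigma_k),\qquad \sigma_k=\sum_u\pi_{\theta'}(u|X_k)\,\big|Q_k^{\theta'}(u)-V_k^{\theta'}\big|.$$

We first bound the remainders. Under $\theta'$, the process $V_k^{\theta'}$ is a martingale, and $\sigma_k^2$ is at most the conditional variance of its next increment. From the start of environment step $t$ onward, it stays in an interval of length $\gamma^t/(1-\gamma)$. Hence

$$\mathbb E_{\theta'}\sum_{k:\,t_k=t}\sigma_k^2\le\frac{\gamma^{2t}}{(1-\gamma)^2},\qquad\text{and so}\qquad\mathbb E_{\theta'}\sum_k\frac{\sigma_k^2}{\omega_k}\le\frac1{(1-\gamma)^2}.$$

Terms with $\omega_k=0$ have $\sigma_k=0$ and are omitted. By (10) and Cauchy–Schwarz,

$$\mathbb E_\theta\sum_{k<\tau}\sigma_k\le\frac{\log n}{1-\gamma}\Big(\sum_{k<n}\rho_k(\theta')\Big)^{1/2}=O\big((n\lambda)^{1/4}\log n\big)=o(1/h).$$

The remainders thus contribute $o(h)$ to (11).

*Step 4: the main term.* Changing measure term by term,

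$$\Big|\mathbb E_\theta\sum_{k<\tau}g_k^{\theta'}-G(\theta')\Big|\le\sum_k\mathbb E_{\theta'}\Big[|g_k^{\theta'}|\,\big|\mathbf 1_{k<\tau}\Lambda_k-1\big|\Big].$$

If $k<n^{1/5}$, the bounds $|S_k|,|\ell_k''|\le Bk$ force $k<\tau$. For these $k$ we also have $|\Lambda_k-1|=O(hk)$ and $|g_k^{\theta'}|=O(1)$, so they contribute $O(hn^{2/5})=o(1)$. By (9) and (10), the remaining terms contribute at most $e_n(\theta')$. This proves (7). ∎

**Lemma 3.3.** *If $b_k\ge0$ and $\sum_kb_k<\infty$, then*

$$\liminf_{n\to\infty}\ (\log n)^\alpha\sum_{n/(\log n)^2\le k<n}b_k=0.$$

*Proof.* Take a large integer $N$ and put $q=\lceil(2\log N)^2\rceil$. Consider $n=Nq^j$ for $1\le j\le\log N/\log q$. Since $n\le N^2$, the corresponding ranges of summation lie in the disjoint intervals $[Nq^{j-1},Nq^j)$. One of the sums is therefore $O(\log\log N/\log N)$. Multiplied by $(2\log N)^\alpha$, this tends to zero. ∎

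*Proof of Theorem 3.1.* We first work on an interval satisfying (5). Note that $\psi_n/h=\alpha^{-1}\sqrt{\bar I/2}$.

Let $z$ be a regular parameter in the interior of $K$. Apply Lemma 3.2 with $\theta=z+h$ and $\theta'=z$. Since $J(\theta)=\mathbb E_\theta V_\tau^\theta$, inequality (2) gives

$$\Big|\frac{J(z+h)-J(z)}h-G(z)\Big|\le\frac{\bar c}\alpha\sqrt{\bar I/2}+e_n(z)+o(1).$$

By Lemma 3.3, $e_n(z)\to0$ along a subsequence. Passing to this subsequence and then letting $\alpha\uparrow1$, we get $|J'(z)-G(z)|\le\bar c\sqrt{\bar I/2}$.

For the second bound, keep $\theta=z+h$ and subtract the two instances of (7), for $\theta'=z$ and $\theta'=z+2h$. They share the same $\tau$, so (2) and (6) are used only once. If $A$ is finite at both points, we obtain

$$\Big|\frac{J(z+2h)-J(z)}{2h}-\frac{G(z)+G(z+2h)}2\Big|\le\frac{\bar c}\alpha\sqrt{\bar I/8}+\frac{e_n(z)+e_n(z+2h)}2+o(1).\tag{12}$$

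Fix an integer $m\ge1$. Let $E$ be the set of regular $z$ in the interior of $K$ for which

$$A(z)\le m\quad\text{and}\quad|J'(z)-G(z)|>\frac{\bar c}\alpha\sqrt{\bar I/8}+\frac1m .$$

Lemma 3.3, applied to $b_k=\int_Ea_k$, gives a subsequence along which $\int_Ee_n\to0$. Translation is continuous in $L^1$, and we apply this to $\mathbf 1_E$ and $G\mathbf 1_E$. It follows that $z+2h\in E$ for all $z\in E$ outside a set of measure $o(1)$. On the remaining set, each of

$$G(z+2h)-G(z),\qquad e_n(z),\qquad e_n(z+2h),\qquad\frac{J(z+2h)-J(z)}{2h}-J'(z)$$

tends to zero in measure along the subsequence. If $E$ had positive measure, this would contradict (12). Taking countable unions over $m$, $K$ and $\alpha\uparrow1$ shows that $|J'-G|\le\bar c\sqrt{\bar I/8}$ at almost every regular point of $\Theta_0$.

Finally, $I$ is Lipschitz by the smoothness assumption. Thus, for any rationals $\bar c>c(z)$ and $\bar I>I(z)$, condition (5) holds on some interval around $z$ with rational endpoints. There are countably many such choices, so (3) and (4) follow. ∎

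*Remark 1.* If $c$ is finite everywhere and $A$ is locally integrable, then almost every parameter is regular. Indeed, $J$ is continuous, because (2) gives

$$|J(\theta)-J(\theta')|\le\rho_n(\theta)+\frac{e^{Bn|\theta-\theta'|}-1}{1-\gamma}.$$

Integrating (12) along a subsequence with $\int_Ke_n\to0$ then shows that $J-\int G$ is locally Lipschitz. Hence $J$ is locally absolutely continuous.

### 3.2 A Condition on Single Paths

**Corollary 3.4.** *Suppose that an execution path has length greater than $n$ with probability at most $(c_0+o(1))\psi_n$, uniformly over its starting input and over $\theta$. Then $c(\theta)\le c_0/(1-\gamma)^2$. In particular, if $c_0=0$, the PGT holds wherever its two sides exist.*

*Proof.* Let $L_0,L_1,\dots$ be the path lengths, so that $\rho_n=\sum_t\gamma^t\,\mathbb P(L_0+\dots+L_t>n)$. Let $F$ be the supremum of the tail functions, and fix $\delta\in(0,1)$. If the sum exceeds $n$, then either one length exceeds $(1-\delta)n$, or two lengths exceed $\delta n/(t+1)$. By the Markov property, the probability is at most

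$$(t+1)F\big((1-\delta)n\big)+(t+1)^2F\big(\delta n/(t+1)\big)^2.$$

Since $F(y)=O(y^{-1/3})$, the second term is $O_\delta((t+1)^3n^{-2/3})$. Sum over $t$, divide by $\psi_n$, and let $n\to\infty$ and then $\delta\to0$. ∎

## 4 Examples and Applications

All examples use a bandit with $\gamma=0$, in which action $a\in\{0,1\}$ pays $a$. Each network has two coagents. One is parameter-free. The other *tosses a coin*: whatever its input, it outputs $1$ with probability $p(\theta)$.

We assume that $p'>0$, that $p$ takes values in $[\eta,1-\eta]$ for some $\eta>0$, and that its first three derivatives are bounded. A sigmoid mixed with a uniform choice is one example. The information of such a network is

$$I=\frac{(p')^2}{p(1-p)}.$$

The rule $\Delta$ is deterministic. It records the outputs of the current path in the next input, so the coagents are Markov.

**1) The threshold network.** The parameter-free coagent outputs fair bits, which form the binary digits of a uniform $U\in[0,1]$. The network tosses the coin until it is confident whether $p>U$.

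Fix $\varepsilon\in(0,1)$ and a large integer $j_0$. Toss number $k\ge1$ belongs to *block* $j$ if $2^j\le k+2^{j_0}<2^{j+1}$. Before block $j$ begins, digits are drawn until $j+1$ are known. Let $U_j$ be the number they represent, and let $Y_k$ be the number of ones in the first $k$ tosses. Put

$$v(u)=\max\{u(1-u),\eta(1-\eta)\},\qquad b_k=\sqrt{2(1+\varepsilon)\,v(U_j)\,(k+2^{j_0})\log j}.$$

After toss $k$, the network plays $1$ if $Y_k-kU_j>b_k$ and plays $0$ if $Y_k-kU_j<-b_k$. Otherwise it continues.

**Theorem 4.1.** *If $j_0$ is large enough, the following hold at every parameter.*

1. *The network halts almost surely, and $c\le\sqrt{8(1+\varepsilon)p(1-p)}$.*
2. *All terms of (1) are nonnegative, and $G\le\varepsilon p'$.*
3. *$|J-p|\le\varepsilon$, and $J(\theta_2)-J(\theta_1)\ge(1-\varepsilon)\big(p(\theta_2)-p(\theta_1)\big)$ whenever $\theta_1<\theta_2$.*

The proof is in Appendix A. Since $J$ is increasing, almost every parameter is regular. At each regular parameter,

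$$J'-G\ge(1-2\varepsilon)p',\qquad\text{while}\qquad c\sqrt{I/8}\le\sqrt{1+\varepsilon}\;p'.$$

Thus the constant in (4) is optimal.

**Corollary 4.2.** *For every $c_0>0$, there is a two-coagent network that halts almost surely and satisfies $c\le c_0$, $A<\infty$ and $G<0$ at every parameter, although $J$ is strictly increasing.*

*Proof.* Let $w\le1/4$ be a power of two, and take $\varepsilon=w/2$. With probability $w$, decided by fair bits, toss the coin once and play the opposite of its outcome. Otherwise run the threshold network.

Then $G\le-wp'+\varepsilon p'<0$, while the increments of $J$ are at least $1-3w$ times those of $p$. To reduce $c$, run this network only with a small dyadic probability, and play $0$ otherwise. This multiplies $J$, $G$ and $c$ by the same positive factor. ∎

*Remark 2.* For fixed $U$, the probability of playing $1$ jumps at $p=U$. Averaging over $U$ turns these jumps into a slope, which (1) omits. Such boundary terms are familiar for reparameterization gradients of discontinuous programs (Lee, Yu, and Yang 2018). Here one appears although the parameter enters only through a smooth coin.

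**2) The two-batch network.** Suppose that $p(\theta_0)=1/2$. The parameter-free coagent draws an integer $i\ge16$ and a sign $s\in\{\pm1\}$, each pair with probability $\mu_i=1/(i(i+1))$. With the remaining probability it plays $0$. Put

$$m_i=\big\lceil i^2\sqrt{\log\log i}\,\big\rceil,\qquad n_i=\big\lceil\tfrac12(1+\varepsilon)\,i^2\log\log i\big\rceil .$$

A batch of tosses *passes* if its frequency of ones $\hat p$ satisfies $s(\hat p-\tfrac12)>1/i$. The network runs a batch of $m_i$ tosses. If that batch passes, it runs a second one of $n_i$ tosses. For $s=+1$, it plays $1$ exactly when both pass. For $s=-1$, it plays $0$ exactly when both pass.

**Theorem 4.3.** *Every execution path of this network is finite. The parameter $\theta_0$ is regular, and*

$$J'(\theta_0)-G(\theta_0)=p'(\theta_0)\ge\frac{c(\theta_0)\sqrt{I(\theta_0)/2}}{\sqrt{1+\varepsilon}}.$$

The proof is in Appendix B. Thus the constant in (3) is optimal too. The example also shows that the PGT can fail when termination is certain.

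**Non-example: conditional convergence.** Theorem 3.1 becomes false if (1) is merely summed in order of execution. Draw an integer $m\ge1$ with probability $\nu_m\propto m^{-3/2}$, and run two batches of $m$ tosses. Play $1$ if the second batch has more ones, breaking ties with a fair bit. The tail is $O(n^{-1/2})$, so $c=0$. By symmetry, $J\equiv1/2$.

Given $m$, each toss of the first batch contributes $-\kappa_mp'$ and each toss of the second contributes $\kappa_mp'$. Here $\kappa_m\sim(4\pi mp(1-p))^{-1/2}$ by the local limit theorem. The first $n$ tosses therefore contribute

$$-p'\sum_{m>n/2}\nu_m\kappa_m\min(n,2m-n).$$

This Riemann sum converges to a negative multiple of $\int_{1/2}^\infty x^{-2}\min(1,2x-1)\,dx=2\log2$, whereas $J'=0$.

## 5 Practical Insights

**1) Which loops are safe.** A network with finitely many inputs has geometric tails, so the finite case of Shokrian Zini et al. is unaffected. Corollary 3.4 also covers uniform tails of order $n^{-1/2}$, the order of the return time of a fair counter. For such tails, even the moment of order $1/2$ is infinite. Still, the two sides of the PGT cannot disagree when both exist.

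**2) Exact critics do not remove the error.** In Corollary 4.2, give the coin its exact advantage function. Its actor-critic update at an execution is

$$\partial_\theta\log\pi_\theta(u|x)\,\big(Q(x,u)-V(x)\big)=\frac{p'\,(u-p)^2}{p(1-p)}\big(Q(x,1)-Q(x,0)\big).$$

The absolute value of this update has conditional mean $|g_k^\theta|$. The total update of an episode is therefore integrable, with mean $G<0$. At every parameter, the expected update points toward lower return.

## 6 Conclusion and Future Works

The coagent policy gradient identity survives loops up to tails of order $\sqrt{\log\log n/n}$, and we have found its exact worst-case error at that scale. Two questions remain. Our examples are single decisions, and we have not determined whether the factor $(1-\gamma)^{-2}$ in Corollary 3.4 is attained by the gradient error. It would also be useful to know whether the missing boundary term can be estimated from quantities available to individual coagents.

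## Appendix A: The Threshold Network

We prove Theorem 4.1. Generate $U$ and all tosses in advance, independently, and let $T$ be the number of tosses used. The constants $C,C'$ below depend only on $\eta$.

In block $j$, we have $k|U-U_j|\le1$, and $b_k$ is within constant factors of $\beta_j=\sqrt{2^j\log j}$. Suppose $T$ lies in block $j$. The network stopped at $T$ and had not stopped at $T-1$, so for large $j_0$,

$$\beta_j/C\le|Y_T-TU|\le C\beta_j.\tag{13}$$

Moreover, it plays $1$ exactly when $Y_T-TU>0$.

**Path length.** If $T>n$, then $|U-Y_n/n|\le(b_n+1)/n$. By Hoeffding's inequality, $|Y_n/n-p|\le n^{-1/3}$ outside an event of probability $o(\psi_n)$. When both inequalities hold, $v(U_j)=p(1-p)+o(1)$. Also $\log j\sim\log\log n$ for the block $j$ containing $n$. Hence $U$ lies in an interval, determined by the tosses, of length

$$(2+o(1))\sqrt{2(1+\varepsilon)p(1-p)}\;\psi_n .$$

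This bounds $\mathbb P(T>n)$, uniformly in $\theta$. Only $O(\log n)$ digits accompany $n$ tosses, so the same asymptotic bound holds for the path length. This proves item 1.

For fixed $U\ne p$, Hoeffding's inequality and $b_n=o(n)$ also give $\mathbb E[T\mid U]<\infty$.

**Stopping when the bias equals $U$.** Fix $U\in(0,1)$, and let $\mathbb P^*$ be the law of tosses with bias $U$. The maximal form of Bernstein's inequality (Freedman 1975) states that

$$\mathbb P^*\Big(\max_{k\le N}|Y_k-kU|\ge y\Big)\le2\exp\Big(-\frac{y^2}{2NU(1-U)+2y/3}\Big).$$

Choose an integer $m$ with $(1+\varepsilon)2^{-1/m}>1+\varepsilon/2$. Split block $j$ into $m$ pieces of the form $z\le k+2^{j_0}<2^{1/m}z$. Stopping in such a piece implies the event above with

$$N=2^{1/m}z,\qquad y=\sqrt{2(1+\varepsilon)v(U_j)z\log j}-1.$$

The function $v$ is Lipschitz and bounded away from zero. The fraction in the exponent is therefore at least $(1-o(1))(1+\varepsilon)2^{-1/m}\log j$ as $j\to\infty$, uniformly in $U$. For large $j_0$, we conclude that

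$$\mathbb P^*(T\in\text{block }j)\le\zeta_j:=2m\,j^{-1-\varepsilon/2}.\tag{14}$$

The sum $\zeta=\sum_{j\ge j_0}\zeta_j$ tends to zero as $j_0\to\infty$.

**Wrong actions.** Now let the bias be $p\ne U$, and put $\delta=|p-U|$. Let $W$ be the event that the network stops with an action different from $\mathbf 1_{p>U}$. On $W$, the quantities $Y_T-TU$ and $p-U$ have opposite signs. The likelihood ratio of bias $p$ to bias $U$ then satisfies

$$\exp\Big((Y_T-TU)(\operatorname{logit}p-\operatorname{logit}U)-T\,\mathrm{KL}(U\|p)\Big)\le e^{-4\delta|Y_T-TU|}.$$

By (13) and (14), we get $\mathbb P(W\mid U)\le\zeta$ and

$$\mathbb E\big[\,|Y_T-Tp|\,\mathbf 1_W\mid U\big]\le\sum_{j\ge j_0}\zeta_j\,(C\beta_j+2^{j+1}\delta)\,e^{-4\delta\beta_j/C}.$$

Integrating over $U$ and using $\beta_j^2\ge2^j$,

$$\mathbb E\big[\,|Y_T-Tp|\,\mathbf 1_W\big]\le2\sum_{j\ge j_0}\zeta_j\Big(\frac{C^2}4+\frac{C^2\,2^{j+1}}{16\beta_j^2}\Big)\le C'\zeta.\tag{15}$$

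**The coagent sum.** For fixed $U$, the event that the network plays $1$ is increasing in the tosses. Indeed, raising a toss can neither cause an earlier exit through the lower boundary nor delay an exit through the upper one. Hence $Q(x,1)\ge Q(x,0)$ at every input of the coin. The digits contribute zero, so all terms of (1) are nonnegative.

Let $s_k=(Y_k-Y_{k-1}-p)\,p'/(p(1-p))$ be the score of toss $k$. Then

$$G=\sum_{k\ge1}\mathbb E[\mathbf 1_{T\ge k}\,R\,s_k].$$

By the same monotonicity, each term remains nonnegative after conditioning on $U$. We may therefore sum conditionally on $U$ first. Since $\mathbb E[T\mid U]<\infty$, the conditional sum is $\mathbb E[R\sum_{k\le T}s_k\mid U]$. By Wald's identity, $R$ can be replaced in it by $R-\mathbf 1_{p>U}$, whose absolute value is $\mathbf 1_W$. Now (15) gives

$$0\le G\le\frac{C'\zeta}{\eta(1-\eta)}\,p'.$$

This proves item 2 for large $j_0$.

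**The return.** Let $f(p,U)$ be the probability of playing $1$ given $U$. It is nondecreasing in $p$, and it lies within $\zeta$ of $\mathbf 1_{p>U}$ whenever $p\ne U$. Integrating over $U$ gives $|J-p|\le\zeta$.

For $p_1<p_2$, the difference $f(p_2,U)-f(p_1,U)$ is nonnegative for all $U$ and is at least $1-2\zeta$ for $U\in(p_1,p_2)$. Integrating again proves item 3 once $2\zeta\le\varepsilon$. ∎

## Appendix B: The Two-Batch Network

We prove Theorem 4.3. Given $i$, a path has at most $1+m_i+n_i$ executions, so every path is finite. We repeatedly use $\sum_{i\ge N}\mu_i=1/N$ for integers $N\ge16$.

**Path length.** The indices with $1+m_i>n$ have total mass $O((\log\log n)^{1/4}/\sqrt n)=o(\psi_n)$. Any other path longer than $n$ must pass its first batch and have $1+m_i+n_i>n$. The latter condition forces

$$i\ge(1-o(1))\sqrt{\frac{2n}{(1+\varepsilon)\log\log n}}.$$

For any $p$, at least one of the two signs passes the first batch with probability at most $e^{-2m_i/i^2}=o(1)$. Therefore, uniformly in $\theta$,

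$$\rho_n\le(1+o(1))\sqrt{(1+\varepsilon)/2}\;\psi_n .$$

Since $I(\theta_0)=4p'(\theta_0)^2$, this proves the inequality in the theorem.

**The coagent sum.** Write $p=\frac12+x$. Let $f_i(x)$ be the probability that both batches pass when $s=+1$, and put $F(x)=\sum_i\mu_if_i(x)$. By symmetry,

$$J=\tfrac1{16}+F(x)-F(-x).\tag{16}$$

Choose $\delta\in(0,1/2)$ and $r\ge2$ such that $q=(1+\varepsilon)(1-\delta)^2(1-1/r)>1$. For $|x|\le\delta/i$, Hoeffding's inequality for the second batch gives

$$f_i(x)\le(\log i)^{-(1+\varepsilon)(1-\delta)^2}.$$

The derivative $f_i'(x)$ is the expectation of the score of $m_i+n_i$ tosses over the event that both batches pass. This score has $L^r$ norm $O(\sqrt{m_i+n_i})$. By Hölder's inequality,

$$\mu_i\sup_{|x|\le\delta/i}|f_i'(x)|=O\Big(\frac{\sqrt{\log\log i}}{i(\log i)^q}\Big),\tag{17}$$

which is summable. In particular, $\Gamma=\sum_i\mu_if_i'(0)$ is finite.

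For both signs the action is increasing in the tosses, so all terms of (1) are nonnegative. Given $(i,s)$, the path length is bounded, and the product rule shows that the terms sum to $f_i'(0)p'(\theta_0)$. Hence

$$A(\theta_0)=G(\theta_0)=2\Gamma p'(\theta_0).$$

**The return.** Let $x\to0$. By (17) and dominated convergence, the indices $i\le\delta/|x|$ contribute $\Gamma x+o(|x|)$ to $F(x)-F(0)$. The other indices have total mass $O(|x|)$, and $f_i(0)\to0$ uniformly over them.

If $x<0$, then $f_i(x)\le f_i(0)$, so these other indices contribute $o(|x|)$.

If $x>0$, fix a small $\xi>0$. Since $m_i/i^2$ and $n_i/i^2$ tend to infinity, Hoeffding's inequality shows that $f_i(x)\to1$ uniformly over $ix\ge1+\xi$. Likewise, $f_i(x)\to0$ uniformly over $\delta<ix\le1-\xi$. The first range has mass $(1+o(1))x/(1+\xi)$, and the indices between the two ranges have mass $O(\xi x)+o(x)$. As $\xi$ is arbitrary, the indices $i>\delta/x$ contribute $x+o(x)$.

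Thus $F$ has left derivative $\Gamma$ and right derivative $1+\Gamma$ at zero. By (16), $J$ is differentiable at $\theta_0$, and

$$J'(\theta_0)=(1+2\Gamma)\,p'(\theta_0)=G(\theta_0)+p'(\theta_0).\qquad∎$$
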